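# Personalized AUC Optimization with Idiosyncratic Users: An Algorithm and a Matching Statistical Query Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-task methods for personalized ranking try to discover schools of thought among users who each label few images. We study how much computation this takes when users need not fit any school. Each user labels $n$ random images from a common pool of $N$ and gives, in expectation, at least $m$ labels of each class. For $m$ at least a fixed polylogarithm of $Kn$, we give an algorithm whose average AUC is within $4m^{-1/20}$ of that of the best $K$ rankings, with each user assigned the best of the $K$. It uses $\mathrm{poly}(N,n)\,K^{O(\log n/\log m)}$ users and time, which is polynomial for balanced classes. We then prove that the exponent $\log n/\log m$ is optimal, up to a constant factor, for statistical query algorithms whenever $K\ge m^{24}$ and $n\ge m^7$. Outside this range the algorithm is already polynomial. In the hard populations, all but a $K^{-1/4}$ fraction of the users belong to $K$ exact schools, and the algorithm learns those schools in polynomial time once the other users are removed.

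## 1 Introduction

People disagree about which shoes are *fashionable* and which scenes are *cluttered*. Much of this disagreement is shared within schools of thought (Kovashka and Grauman 2015), and some of it is personal. Yang, Xu, Cao and Huang (2019) accordingly write each user's scorer as a sum of a consensus factor, a group factor and a personalized factor, and train it to maximize the area under the ROC curve (AUC). Their analysis concerns critical points of a non-convex objective and a generalization gap. It does not say whether an efficient method can obtain the benefit of the groups.

That benefit is large. If $K$ good rankings were known, a user could choose among them with $O(\log K)$ labels of each class. Two issues arise when the rankings must be learned from equally short records.

The first is the personalized factor. Members of a school deviate from it, and some users belong to no school. Algorithms for mixtures with exactly $K$ components do not cover such a population.

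The second is class imbalance, a main reason for using AUC. Statistically, a user with $n$ labels and positive rate $\chi\le1/2$ is worth about $m=n\chi$ labels. One might expect the computational cost also to depend on $m$ alone.

We show that the two issues interact, and that the cost is governed by the ratio $\log n/\log m$. For a finite common image pool and $m$ at least a fixed polylogarithm of $Kn$, our contributions are as follows.

a) We compete with the best $K$ rankings, with no mixture, separation or rank assumption, at cost $\mathrm{poly}(N,n)\,K^{O(\log n/\log m)}$ (Theorem 1). The main step turns a high-order correlation in the population into a linear update for one user.

b) We prove a matching lower bound for statistical query algorithms (Theorem 2). The main step shows that a small fraction of idiosyncratic users can cancel the low-order moments of the schools. These users are not adversarial: each labels independently from a fixed preference.

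c) As a consequence, at positive rate $1/K$, statistical query algorithms of polynomial cost need $K^{\Omega(1)}$ positive labels per user, although $O(\log K)$ suffice with unlimited computation.

## 2 Related Work

**Personalized ranking.** Our benchmark is a segmentation problem in the sense of Kleinberg, Papadimitriou and Raghavan (2004), with each user seen only through a short sample. Kleinberg and Sandler (2008) give recommendation guarantees for mixtures under a quantitative independence condition. Rabani, Schulman and Swamy (2014) and Li et al. (2015) recover mixtures of discrete distributions. They use at least $2K-1$ draws per user and a number of users exponential in $K$.

**Multi-task and mixture learning.** Moments of order $t$ allow about $K^{1/t}$ examples per task in mixed regression, at a cost whose exponent grows with $t$ (Kong et al. 2020). Diakonikolas, Kane and Stewart (2018) prove a similar trade-off, with a statistical query lower bound, for a Gaussian mean hidden among adversarial points. For exact mixtures of spherical Gaussians, Liu and Li (2022) and Diakonikolas and Kane (2024) avoid this cost by compressing moment tensors one mode at a time. Do and Dao (2026) obtain polynomial-time density estimation for such mixtures with unbounded means.

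We use the same compression, which is also the tensor-train decomposition of Oseledets (2011). Our tensors need not have low rank, so we control the error through their trace. We know of no earlier polynomial-time guarantee against the best $K$ rankings for arbitrary populations with polylogarithmic records.

**Boosting and lower bounds.** Our outer loop is multiaccuracy boosting (Trevisan, Tulsiani and Vadhan 2009; Hébert-Johnson et al. 2018). The passage from it to a loss guarantee follows Gopalan et al. (2023). Controlling a polynomial by its restrictions is an idea from Kim and Vu (2000). The lower bound uses the model of Kearns (1998) and the moment-matching strategy of Diakonikolas, Kane and Stewart (2017). The new constraint there is that the matching must be done by users with independent labels.

## 3 Model Formulation

### 3.1 Notations

Logarithms are natural. We write $\mathbf e_z$ for the point mass at $z$, and $\langle v,f\rangle=\sum_z v(z)f(z)$. For a function $g$ of $t$ variables and signed measures $v_i$,
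$$g[v_1,\dots,v_t]=\sum_{z_1,\dots,z_t}g(z_1,\dots,z_t)\prod_i v_i(z_i),\qquad g[v]=g[v,\dots,v].$$
Inside square brackets, a point $z$ stands for $\mathbf e_z$. Running times count real arithmetic operations, with the usual polynomial charge for an eigendecomposition.

### 3.2 Problem Settings

Let $\mathcal X$ be a pool of $N$ images, with uniform distribution $u$. A *user* is a function $\eta:\mathcal X\to[0,1]$. The user's *record* consists of $n$ independent pairs $(x,y)$, where $x\sim u$, and $y=+1$ with probability $\eta(x)$ and $y=-1$ otherwise. Let $p^+$ and $p^-$ be the laws of $x$ given $y=+1$ and $y=-1$. For a scorer $s:\mathcal X\to\mathbb R$ and independent $x^\pm\sim p^\pm$,
$$\mathrm{AUC}_\eta(s)=\Pr[s(x^+)>s(x^-)]+\tfrac12\Pr[s(x^+)=s(x^-)].$$

A *population* $\Pi$ is a distribution over users. It is *$(\chi,B)$-bounded* if every user has positive rate in $[\chi,1-\chi]$ and satisfies $p^\pm\le Bu$. We take $2\le B\le1/\chi$. For $B=1/\chi$, the second condition follows from the first. Put
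$$m=n\chi,\qquad \alpha=\frac{\log(Bm)}{\log m}.$$
Thus $\alpha=\log n/\log m$ when only the positive rates are constrained.

A learner knows $K,\chi,B$ and sees the records of independent users from $\Pi$. It outputs a *rule*, a randomized map from a record to a scorer $\hat s$. We evaluate the rule on a new user from $\Pi$ and compare it with
$$\mathrm{OPT}_K=\max_{s_1,\dots,s_K}\ \mathbb E_{\eta\sim\Pi}\ \max_{k\le K}\mathrm{AUC}_\eta(s_k).$$

**Remark 1.** The scorers $s_k$ are unrestricted. In the notation of Yang et al., consider any predictor $(\boldsymbol\theta+\boldsymbol G^{(i)}+\boldsymbol P^{(i)})^\top\boldsymbol x$, with any image features. If $\boldsymbol G^{(i)}$ takes $K$ values and $\boldsymbol P^{(i)}\ne0$ for a fraction $\rho$ of the users, its average AUC is at most $\mathrm{OPT}_K+\rho$.

A *statistical query (SQ) learner of cost $W$* does not see training records. It adaptively submits at most $W$ functions from records to $[-1,1]$, and receives the expectation of each to within $1/W$. Its computation and its output rule are unrestricted.

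### 3.3 AUC and Its Evaluation

Let $Z=\mathcal X\times\{\pm1\}$, with uniform distribution $\mu$. Let $\mathcal K$ be the convex set of distributions $q\le B\mu$ on $Z$. We represent a user by
$$p(x,y)=\tfrac12p^y(x),\qquad p\in\mathcal K,$$
and call a draw from $p$ a *token*. A *test* is a function $Z\to[-1,1]$. Each scorer $s$ defines a test
$$f_s(x,y)=y\,(2\,\mathrm{rk}_s(x)-1),\qquad \mathrm{rk}_s(x)=u\{s<s(x)\}+\tfrac12u\{s=s(x)\}.$$

**Proposition 1.**

1. $\mathrm{AUC}_\eta(s)=\frac12+\langle p,f_s\rangle$.
2. For $q\in\mathcal K$, the scorer $s_q(x)=q(x,+1)-q(x,-1)$ maximizes $\langle q,f_s\rangle$.
3. Call a record *usable* if it has at least $\lfloor m/2\rfloor$ labels of each sign. This fails with probability at most $2e^{-m/8}$. Conditionally on the user and on usability, the record yields $\lfloor m/2\rfloor$ independent tokens.

## 4 Optimization

For each user we maintain an estimate $q\in\mathcal K$ of $p$. Write
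$$d=(p-q)/2,\qquad \nu=(p+q)/2,\qquad\text{so that}\quad |d|\le\nu\le B\mu.$$
A *signed token* $(\sigma,\zeta)$ is generated by a fair coin. Either $\sigma=+1$ and $\zeta$ is a fresh token, or $\sigma=-1$ and $\zeta\sim q$. Then $\mathbb E[\sigma\mathbf e_\zeta]=d$ and $\zeta\sim\nu$.

The parameters are
$$\lambda=m^{-1/10},\qquad t=\Big\lceil\frac{10\log K}{\log m}\Big\rceil+30,\qquad \delta=\lambda^t,$$
$$\gamma=\frac{\lambda^2}{72},\qquad T=\Big\lfloor\frac{9\log B}{2\gamma^2}\Big\rfloor+1,\qquad M=(Bt/\lambda)^t.$$
We assume that $m$ is large enough that $\lambda\le1/2$.

A *tensor test* is a function $g:Z^t\to[-1,1]$. If a test $f$ correlates with $d$ for even a small group of users, then the tensor test $f^{\otimes t}$ detects this, because $f^{\otimes t}[d]=\langle d,f\rangle^t$. We therefore search over all tensor tests, which turns out to be tractable.

**Proposition 2 (Search).** Let $(w,p,q)$ be random, with $w\in\{0,1\}$ and $p,q\in\mathcal K$. Suppose each draw reveals $w$ and, if $w=1$, also $2t$ signed tokens that are independent given $(w,p,q)$. Put
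$$\|g\|_w=\big(\mathbb E[w\,g[d]^2]\big)^{1/2}.$$
With $(NM/\beta)^{O(1)}$ draws and time, and with probability at least $1-\beta$, one can either

1. return a symmetric tensor test $g$ with $\|g\|_w\ge2\delta$, which can be evaluated in time $(NM)^{O(1)}$; or
2. correctly report that every tensor test has $\|g\|_w\le7\delta$.

The tensor test found need not be close to a product. However, a user whom it detects can convert it into an ordinary test, using that user's own tokens.

**Proposition 3 (Rounding).** Let $g$ be a symmetric tensor test. From $O(t^3\lambda^{-4}\log(1/\lambda))$ signed tokens, with $NM^{O(1)}$ operations and evaluations of $g$, one can build a list $\mathcal L(g)$ of $M^{O(1)}$ tests. If $|g[d]|\ge\delta$, then with probability at least $1-\delta^2$ some $f\in\mathcal L(g)$ has $\langle d,f\rangle\ge\gamma$.

The rule is specified by families $\mathcal G_1,\dots,\mathcal G_T$ of symmetric tensor tests.

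**Algorithm 1 (Rule for one user).** If the record is unusable, output a constant scorer. Otherwise reserve $2t$ tokens and set $q=\mu$. For $i=1,\dots,T$:

1. From one fresh block of signed tokens, build $\mathcal L(g)$ for every $g\in\mathcal G_i$. The *candidates* are the members of these lists together with $-f_{s_q}$.
2. On another fresh block, estimate $\langle d,f\rangle$ for every candidate by the average of $\sigma f(\zeta)$.
3. If all estimates are below $2\gamma/3$, *stop* and output $s_q$.
4. Otherwise take the candidate $f$ with the largest estimate. Normalize $q\,e^{2\gamma f/3}$, and replace $q$ by its relative entropy projection onto $\mathcal K$.

If no round stops, output $s_q$.

**Algorithm 2 (Training).** For $i=1,\dots,T$, start with $\mathcal G_i=\emptyset$ and repeat:

1. Let $w$ indicate that Algorithm 1, with the current families, reaches round $i$ and stops there. Let $q$ be its estimate at that point.
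2. Apply Proposition 2 to fresh users, using their reserved tokens.
3. If it returns $g$, add $g$ to $\mathcal G_i$. Otherwise move to the next $i$.

Training is aborted if a family grows beyond $\delta^{-2}$ members.

## 5 Theoretical Analysis

Complete proofs are in the Supplementary Materials. Theorems 1 and 2 assume
$$K\ge2,\qquad 2\le B\le1/\chi,\qquad m\ge C_0\log^{25}(Kn),\tag{A}$$
where $C_0$ is a sufficiently large absolute constant.

### 5.1 Performance Guarantee

**Theorem 1.** Assume (A), and let $\Pi$ be any $(\chi,B)$-bounded population. Algorithm 2 uses $(NnK^\alpha)^{O(1)}$ users and time, and its rule runs within the same time bound. With probability at least $0.99$ over training, the rule has the following properties on a new user.

1. For every scorer $s$,
$$\Pr\big[\mathrm{AUC}_\eta(\hat s)<\mathrm{AUC}_\eta(s)-3m^{-1/20}\big]\le\frac1{Km}.$$
2. $\mathbb E\,\mathrm{AUC}_\eta(\hat s)\ge\mathrm{OPT}_K-4m^{-1/20}$.

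The algorithm can be implemented as an SQ learner of cost $(NnK^\alpha)^{O(1)}$.

**Remark 2.** Part 1 protects small groups. However the other users behave, no single ranking improves on the rule by more than $3m^{-1/20}$ for a $1/K$ fraction of the users. If $B\le m^{O(1)}$, and in particular if $\chi$ is constant, the cost is polynomial.

### 5.2 Lower Bound

The following lemma says that a fixed population can be reweighted to realize any small change in its low-order moments, while many higher moments stay exactly the same.

**Lemma 1 (Moment cancellation).** Let $1\le t\le D$ be integers. There is a probability measure $\Gamma$ over distributions $\pi$ on $\mathcal X$, depending only on $N,t,D$, with the following property. For $1\le j\le t$, let $\Delta_j$ be a symmetric tensor on $\mathcal X^j$ that sums to zero along each coordinate, and suppose that
$$N^j\|\Delta_j\|_\infty\le\frac{\rho}{t\,(2tD^2)^j}.$$
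Then there is a signed measure $\Sigma$ with $|\Sigma|\le\rho\Gamma$ and
$$\int(\pi-u)^{\otimes i}\,d\Sigma=\begin{cases}\Delta_i,&1\le i\le t,\\ 0,&i=0\ \text{ or }\ t<i\le D.\end{cases}$$

**Theorem 2.** Assume (A), $K\ge m^{24}$ and $B\ge m^6$. There is a pool of size $N\le B$ on which the following holds. For every SQ learner of cost at most $K^{\alpha/420}$, there are a $(\chi,B)$-bounded population and valid query answers such that:

1. A fraction $1-K^{-1/4}$ of the users form $K$ equally large schools of identical users. These schools alone are a $(\chi,100)$-bounded population.
2. $\mathrm{OPT}_K\ge0.99$.
3. The learner's expected AUC is at most $0.51$.

**Remark 3.** If $K<m^{24}$ then $K^\alpha\le n^{24}$, and if $B<m^6$ then $K^\alpha\le K^7$. So Theorem 1 gives a fixed polynomial in every case under (A) that Theorem 2 excludes.

**Remark 4.** The idiosyncratic users cause the hardness. Without them, Theorem 1 applies with $B=100$ and $\alpha\le2$.

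### 5.3 Generalization Bound

A standard argument shows that the obstacle in Theorem 2 is computational.

**Proposition 4.** Let $K,m\ge2$. For any $(\chi,B)$-bounded population, an exponential-time learner with $U$ training users achieves
$$\mathbb E\,\mathrm{AUC}_\eta(\hat s)\ge\mathrm{OPT}_K-O\Big(\sqrt{\tfrac{\log K}{m}}+\sqrt{\tfrac{KN\log N}{U}}\Big).$$

**Remark 5.** Take $\chi=1/K$, $B=K$ and $N\le K$. For any fixed accuracy, $m=O(\log K)$ and $O(K^2\log K)$ users suffice statistically. By Theorems 1 and 2, polynomial SQ cost is possible exactly when $m=K^{\Omega(1)}$. For polylogarithmic $m$ satisfying (A), the optimal SQ cost is $K^{\Theta(\log K/\log\log K)}$.

## 6 Conclusion

Under (A), competing with the best $K$ schools of thought has worst-case SQ cost $K^{\Theta(\alpha)}$, up to factors polynomial in $N$, $n$ and $K$. Arbitrary personal deviations can be handled in polynomial time when the classes are balanced. When positives are rare, a vanishing fraction of idiosyncratic users can force superpolynomial SQ cost.

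The results have three limitations. The upper bound is polynomial in the pool size rather than in a feature dimension. Its rate and constants are not optimized and are far from practical. The lower bound concerns SQ learners only.

---

# Supplementary Materials

## A AUC Evaluation

### Proof of Proposition 1

**Proof of 1).** This is the rank-sum identity. Let $\kappa(x,x')=\frac12\,\mathrm{sign}(s(x)-s(x'))$, with $\mathrm{sign}(0)=0$. Then
$$\mathrm{AUC}_\eta(s)-\tfrac12=\kappa[p^+,p^-],\qquad \kappa[x,u]=\mathrm{rk}_s(x)-\tfrac12.$$
Since $\kappa$ is antisymmetric and $u$ is a convex combination of $p^+$ and $p^-$,
$$\langle p,f_s\rangle=\kappa[p^+-p^-,u]=\kappa[p^+,p^-].$$

**Proof of 2).** We have $\langle q,f_s\rangle=\sum_xs_q(x)(2\,\mathrm{rk}_s(x)-1)$. The vector $\mathrm{rk}_s$ is the average, over all ways of breaking ties, of permutations of $((j-\frac12)/N)_{j\le N}$. The rearrangement inequality gives the claim.

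**Proof of 3).** Each sign has expected count at least $m$, so the probability bound is Chernoff's inequality. Given the user and all the labels, the images are independent with laws $p^y$. Toss $\lfloor m/2\rfloor$ fair signs, and for each take the next unused annotation with that sign. ∎

## B Analysis of the Algorithm

### Proof of Proposition 2

Inner products $(\cdot,\cdot)$ and norms of functions are taken in $L^2(\mu^{\otimes j})$. Let $r=d/\mu$. Then $g[d]=(g,r^{\otimes t})$, and $\|r\|^2\le B\|d\|_1\le B$. Put
$$R=\lceil2(4t/\delta)^4B^{3t}\rceil=M^{O(1)}.$$

**Step 1: Compression.** Let $\psi(z)=\sqrt{2N}\,\mathbf e_z$ and $\Phi_0=1$. Suppose that $\Phi_{j-1}$ is a vector of at most $R$ orthonormal functions on $Z^{j-1}$. Then $\tilde\Phi_j=\Phi_{j-1}\otimes\psi$ is a vector of at most $2NR$ orthonormal functions on $Z^j$. Define
$$v_j=(\tilde\Phi_j,r^{\otimes j}),\qquad G_j=\mathbb E[w\,v_jv_j^\top].$$

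Given the user and $q$, the vector $\hat v=\sigma_1\cdots\sigma_j\,\tilde\Phi_j(\zeta_1,\dots,\zeta_j)$ has mean $v_j$. Since $\nu\le B\mu$, it has $\mathbb E\|\hat v\|^2\le2NRB^t$. Two disjoint sets of signed tokens therefore give an unbiased estimate $w\,\hat v\hat v'^\top$ of $G_j$, whose squared Frobenius norm has mean at most $(2NRB^t)^2$.

Average $(NM/\beta)^{O(1)}$ such estimates, and project onto the cone of symmetric positive semidefinite matrices. By Chebyshev's inequality, the result $\hat G_j$ satisfies $\|\hat G_j-G_j\|_F\le1/R$, except with probability $\beta/(3t)$.

Let the columns of $A_j$ be the top $R$ orthonormal eigenvectors of $\hat G_j$, or all of them if there are fewer. Set $\Phi_j=A_j^\top\tilde\Phi_j$. Since $\operatorname{tr}G_j\le B^t$, Weyl's inequality shows that every unit vector $a$ orthogonal to the columns of $A_j$ satisfies
$$a^\top G_ja\le(B^t+2)/R\le2B^t/R.\tag{1}$$

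**Step 2: The compression error.** Let $\mathcal P_j$ be the orthogonal projection onto the span of the entries of $\Phi_j$. Telescoping gives
$$r^{\otimes t}-\mathcal P_tr^{\otimes t}=\sum_{j=1}^t\xi_j\otimes r^{\otimes(t-j)},\qquad \xi_j=(\mathcal P_{j-1}r^{\otimes(j-1)})\otimes r-\mathcal P_jr^{\otimes j}.$$
In the basis $\tilde\Phi_j$, the function $\xi_j$ has coordinates $(I-A_jA_j^\top)v_j$. In particular $\|\xi_j\|^2\le B^j$.

For a random vector $Y$, an independent copy $Y'$, and $\|h\|\le1$, bounding the operator norm by the Frobenius norm gives
$$\mathbb E(Y,h)^2\le\big(\mathbb E(Y,Y')^2\big)^{1/2}.\tag{2}$$
Take $Y=w\,\xi_j\otimes r^{\otimes(t-j)}$. By (1),
$$\mathbb E(Y,Y')^2\le B^{2(t-j)}\cdot\frac{2B^t}{R}\cdot B^j\le\frac{2B^{3t}}R.$$
Every tensor test $h$ has $\|h\|\le1$. The triangle inequality thus gives
$$\big|\,\|h\|_w-\|\mathcal P_th\|_w\big|\le t\,(2B^{3t}/R)^{1/4}\le\delta/4.$$

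Moreover, $\|\mathcal P_th\|_w^2=c^\top A_t^\top G_tA_tc$, where $c=(\Phi_t,h)$ has norm at most 1. Replacing $G_t$ by $\hat G_t$ changes the square root by at most $R^{-1/2}\le\delta/4$. Hence the vector of functions $\Psi=(A_t^\top\hat G_tA_t)^{1/2}\Phi_t$ satisfies
$$\big|\,\|h\|_w-\|(\Psi,h)\|_2\big|\le\delta/2\qquad\text{for every tensor test }h.\tag{3}$$

**Step 3: Maximization.** Let $J(a)=\mathbb E_{\mu^{\otimes t}}|a^\top\Psi|$. Exchanging maxima gives
$$\max_h\|(\Psi,h)\|_2=\max_{\|a\|=1}J(a).$$
Let $\hat J$ be the empirical version of $J$ on $S$ tuples drawn from $\mu^{\otimes t}$. We have $\mathbb E\|\Psi\|_2^2\le B^t+1$. By symmetrization and contraction,
$$\mathbb E\sup_{\|a\|=1}|\hat J(a)-J(a)|\le4\sqrt{(B^t+1)/S}.$$
For $S=(M/\beta)^{O(1)}$, this supremum is at most $\delta/2$, except with probability $\beta/3$.

Let the rows of a matrix $V$ be the sampled values of $\Psi$. Then
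$$S\max_a\hat J(a)=\max_{\varepsilon\in\{\pm1\}^S}\|V^\top\varepsilon\|_2.$$
Nesterov (1998) shows that semidefinite programming with randomized rounding maximizes a positive semidefinite quadratic form over $\{\pm1\}^S$ within a factor $2/\pi$ in expectation. Apply this to $VV^\top$, keep the best of $O(\log(3/\beta))$ roundings, and normalize $V^\top\varepsilon$. Except with probability $\beta/3$, we obtain a unit vector $a$ with $\hat J(a)\ge\frac12\max\hat J$.

If $\hat J(a)<3\delta$, then (3) bounds every $\|h\|_w$ by $7\delta$, and we report this. Otherwise $h=\mathrm{sign}(a^\top\Psi)$ satisfies
$$\|h\|_w\ge J(a)-\delta/2\ge2\delta.$$
Return the average $g$ of $h$ over all $t!\le M$ permutations of its arguments. This leaves $h[d]$ unchanged. The recursion of Step 1 evaluates $g$ in time $(NM)^{O(1)}$. ∎

### Proof of Proposition 3

**The list.** Put
$$b=\lceil64t\lambda^{-4}\rceil,\qquad L=\lceil\log_2(2/\delta^2)\rceil,\qquad S=\lceil4B^t\delta^{-2}\log(2/\delta^2)\rceil.$$
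For each $j\in\{0,\dots,t-1\}$, draw $S$ tuples $z\sim\mu^{\otimes j}$. In each of $L$ independent repetitions, form $X_1,\dots,X_t$, each an average of $\sigma\mathbf e_\zeta$ over $b$ fresh signed tokens. For every $j$, every sampled $z$ and every repetition, compute
$$h(\cdot)=g[z,\ \cdot\ ,X_1,\dots,X_{t-j-1}].$$
For every power of two $\tau\in[\delta,18/\lambda^2]$, put $\pm\,\mathrm{clip}(h/\tau)$ on the list, where clip truncates to $[-1,1]$.

Each value of $h$ takes at most $b^t=M^{O(1)}$ evaluations of $g$, and $Ltb$ signed tokens are used. This gives the stated costs.

**Choosing $j$.** Assume $|g[d]|\ge\delta$. Define
$$F_j(z)=g[z,d,\dots,d]\quad(z\in Z^j),\qquad a_j=\|F_j\|_{L^2(\nu^{\otimes j})}.$$
Then $|F_j|\le1$ and $F_j(z)=\langle d,F_{j+1}(z,\cdot)\rangle$.

Let $j$ be the smallest maximizer of $a_j\lambda^j$ over $0\le j\le t$. Since $a_0\ge\lambda^t\ge a_t\lambda^t$, we have $j<t$. Also,
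$$a_j\ge\delta,\qquad a_{j+i}\le\lambda^{-i}a_j\quad(0\le i\le t-j).\tag{4}$$

**The variance of $h$.** Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm, and let
$$V(z)=\mathbb E\|h-F_{j+1}(z,\cdot)\|_\nu^2.$$
Substitute $X_l=d+(X_l-d)$ and expand $h$ by multilinearity. The term containing only $d$ is $F_{j+1}(z,\cdot)$. The other terms are orthogonal in expectation, because the errors $X_l-d$ are independent and centered.

For any function $\varphi$ we have $\mathbb E\langle X_l-d,\varphi\rangle^2\le\|\varphi\|_\nu^2/b$. Apply this successively to each error factor, and use the symmetry of $g$ and (4):
$$\begin{aligned}\mathbb E_{z\sim\nu^{\otimes j}}V(z)&\le\sum_{i=1}^{t-j-1}\binom{t-j-1}{i}\frac{a_{j+1+i}^2}{b^i}\\ &\le\frac{a_j^2}{\lambda^2}\Big[\Big(1+\frac1{b\lambda^2}\Big)^t-1\Big]\le\frac{2t\,a_j^2}{b\lambda^4}\le\frac{a_j^2}{32}.\end{aligned}$$

**Choosing $z$.** Call $z$ *good* if
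$$F_j(z)^2-\frac{a_j^2}4-\frac{\lambda^2}4\|F_{j+1}(z,\cdot)\|_\nu^2-8V(z)>0.$$
The left side is at most 1, and its mean under $\nu^{\otimes j}$ is at least $a_j^2/4\ge\delta^2/4$. So good tuples have $\nu^{\otimes j}$-measure at least $\delta^2/4$, and hence $\mu^{\otimes j}$-measure at least $\delta^2/(4B^t)$. One of the $S$ sampled tuples is therefore good, except with probability $\delta^2/2$.

Fix the first good $z$, and put $c=|F_j(z)|$. Then
$$c\in[\delta/2,1],\qquad \|F_{j+1}(z,\cdot)\|_\nu\le2c/\lambda,\qquad V(z)\le c^2/8.$$
By Markov's inequality, each repetition has $\|h-F_{j+1}(z,\cdot)\|_\nu\le c/2$ with probability at least $1/2$. So some repetition does, except with probability $\delta^2/2$. Since $|d|\le\nu$, that repetition satisfies
$$|\langle d,h\rangle|\ge c/2,\qquad\|h\|_\nu\le3c/\lambda.$$

**Clipping.** Some listed $\tau$ lies in $[9c/\lambda^2,18c/\lambda^2]$. Because $(|h|-\tau)_+\le h^2/(4\tau)$, truncating $h$ to $[-\tau,\tau]$ changes $\langle d,h\rangle$ by at most $\|h\|_\nu^2/(4\tau)\le c/4$. Therefore
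$$|\langle d,\mathrm{clip}(h/\tau)\rangle|\ge\frac{c}{4\tau}\ge\frac{\lambda^2}{72}=\gamma.\qquad∎$$

### Proof of Theorem 1

By (A), we have $t=O(\log(Kn))$ and $t,T\le m$. Also,
$$\delta=m^{-t/10}\le\frac1{Km^3},\qquad M\le(Bm)^{2t}\le(nK^\alpha)^{O(1)},\qquad \log M=O(t\log n).$$

**There are enough tokens.** A family of at most $2\delta^{-2}$ tensor tests produces $M^{O(1)}$ candidates. Take the block in step 2 of Algorithm 1 to have size $O(\gamma^{-2}\log M)$. By Hoeffding's inequality, all estimates in a round are then within $\gamma/3$ of their means, except with conditional probability $\delta^2$. Call such a round *accurate*.

The total number of tokens needed is
$$2t+T\cdot O\big(t^3\lambda^{-4}\log n\big)=O\big(m^{4/5}\log^5(Kn)\big).$$
By (A), this is at most $\lfloor m/2\rfloor$.

**Training terminates.** For a usable record, the reserved tokens are independent of $(w,q)$ given the user. So Proposition 2 applies. We call it with $\beta=\delta^2/(200T)$. There are at most $2T\delta^{-2}$ calls, so all succeed with probability at least $0.99$. Assume that they do.

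Suppose that a call in round $i$ returns $g$. Since $\mathbb E[w\,g[d]^2]\ge4\delta^2$ and $|g[d]|\le1$,
$$\Pr\big[w=1,\ |g[d]|\ge\delta\big]\ge3\delta^2.$$
Run Algorithm 1 before and after adding $g$, with the same tokens and the same coins for the old lists. The estimate $q$ at the start of round $i$ is unchanged, and the candidate set only grows. So $w$ can only decrease.

A user with $|g[d]|\ge\delta$ still stops in round $i$ only if Proposition 3 fails or the round is inaccurate. These events have total probability at most $2\delta^2$. Each addition therefore lowers $\Pr[w=1]$ by at least $\delta^2$. Hence $|\mathcal G_i|\le\delta^{-2}$, and training is not aborted. The stated costs follow from the bound on $M$.

Let $w_i$ indicate that the final rule stops in round $i$. The last call of round $i$ certifies that $\|g\|_{w_i}\le7\delta$ for every tensor test. Take $g=f^{\otimes t}$ for a test $f$. Markov's inequality gives
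$$\Pr\big[w_i=1,\ \langle d,f\rangle>\sqrt\lambda\big]\le\frac{49\delta^2}{\lambda^t}=49\delta.\tag{5}$$

**Users stop.** In an accurate round that does not stop, the chosen test has $\langle p-q,f\rangle\ge\theta$, where $\theta=2\gamma/3$. Let $q'\propto qe^{\theta f}$. By Hoeffding's lemma,
$$\mathrm{KL}(p\|q')-\mathrm{KL}(p\|q)=-\theta\langle p,f\rangle+\log\langle q,e^{\theta f}\rangle\le-\theta\langle p-q,f\rangle+\frac{\theta^2}2\le-\frac{2\gamma^2}9.$$
The projection of $q'$ onto $\mathcal K$ has the form $\min(B\mu,cq')$ and is computed by sorting. Since $p\in\mathcal K$, the Pythagorean inequality shows that projecting does not increase $\mathrm{KL}(p\|\cdot)$. Initially $\mathrm{KL}(p\|\mu)\le\log B$. Thus a user whose rounds are all accurate stops within $T$ rounds.

**Proof of 1).** Fix $s$. Suppose that the record is usable, all rounds are accurate, and $\langle d,f_s\rangle\le\sqrt\lambda$ when the user stops. Since $-f_{s_q}$ was a candidate, $\langle d,-f_{s_q}\rangle\le\gamma$. By Proposition 1,
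$$\begin{aligned}\mathrm{AUC}_\eta(s)-\mathrm{AUC}_\eta(s_q)&=\langle q,f_s-f_{s_q}\rangle+2\langle d,f_s\rangle+2\langle d,-f_{s_q}\rangle\\&\le0+2\sqrt\lambda+2\gamma\le3m^{-1/20}.\end{aligned}$$
By (5), these suppositions fail with probability at most
$$2e^{-m/8}+T\delta^2+49T\delta\le2e^{-m/8}+\frac{50}{Km^2}\le\frac1{Km}.$$

**Proof of 2).** Apply part 1 to the $K$ scorers attaining $\mathrm{OPT}_K$, and take a union bound. The loss is at most $3m^{-1/20}+1/m\le4m^{-1/20}$.

**SQ implementation.** Training records are used only to estimate entries of the matrices $G_j$, to an accuracy $\xi=(NM)^{-O(1)}$. Each entry is the mean of a randomized function of one record, with second moment at most $V=(2NRB^t)^2$. Truncating the function at $\pm2V/\xi$ changes its mean by at most $\xi/2$. Averaging over the coins and rescaling then gives a query for which tolerance $\xi^2/(4V)$ suffices. ∎

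## C Lower Bound Analysis

### Proof of Lemma 1

By the Markov brothers' inequality, every polynomial $h$ of degree at most $D$ satisfies
$$|h'(0)|\le2tD^2\max_{[0,1/t]}|h|.$$
The Hahn–Banach and Riesz theorems therefore give a signed measure $\omega$ on $[0,1/t]$ with total variation $\|\omega\|\le2tD^2$ and
$$\int\theta^k\,d\omega=\mathbf 1[k=1]\qquad(0\le k\le D).$$

For $j\le t$, $a\in\mathcal X^j$ and $\theta\in[0,1/t]^j$, consider the probability distribution
$$\pi_{a,\theta}=u+\sum_{l=1}^j\theta_l(\mathbf e_{a_l}-u).$$
Push the following measures forward by $(a,\theta)\mapsto\pi_{a,\theta}$:
$$\Gamma_j=u^{\otimes j}\otimes(|\omega|/\|\omega\|)^{\otimes j},\qquad \Sigma_j=\frac1{j!}\,\Delta_j\otimes\omega^{\otimes j}.$$
The hypothesis gives $|\Sigma_j|\le(\rho/t)\Gamma_j$. Set $\Gamma=\frac1t\sum_j\Gamma_j$ and $\Sigma=\sum_j\Sigma_j$, so that $|\Sigma|\le\rho\Gamma$.

For $i\le D$, the tensor $(\pi_{a,\theta}-u)^{\otimes i}$ is a homogeneous polynomial of degree $i$ in $\theta$. Integration against $\omega^{\otimes j}$ extracts its coefficient of $\theta_1\cdots\theta_j$. This coefficient is zero unless $i=j$.

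For $i=j$, it is the sum of $\bigotimes_l(\mathbf e_{a_l}-u)$ over all $j!$ orders of the factors. Now sum over $a$ with weights $\Delta_j(a)/j!$. Every term containing a factor $u$ vanishes, because $\Delta_j$ sums to zero along each coordinate. By symmetry, the remaining terms add up to $\Delta_j$. ∎

### Proof of Theorem 2

In this proof we set
$$\ell=100,\quad N=\ell\lfloor B/\ell\rfloor,\quad\rho=K^{-1/4},\quad D=\lceil30m\rceil,\quad t=\Big\lfloor\frac{\log K}{24\log m}\Big\rfloor,\quad W=B^{(t+1)/15}.$$
Then $1\le t\le m$. Since $\log B\ge\frac67\log(Bm)$, we have $W\ge K^{\alpha/420}$, so it suffices to treat learners of cost $W$. By (A), $m$ is as large as needed, $t\log N\le m$, and $e^{-m}\le1/(2W)$.

**Step 1: Users and records.** A distribution $\pi$ on $\mathcal X$ defines the user $\eta=\chi N\pi$, which is at most $\chi B\le1$. This user has positive rate $\chi$ and
$$p^+=\pi\le Bu,\qquad p^-=\frac{u-\chi\pi}{1-\chi}\le2u.$$
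Every population of such users is therefore $(\chi,B)$-bounded.

With $v=\pi-u$, one annotation has law $Q_\pi(x,y)=Q_u(x,y)+\chi\,y\,v(x)$. Expanding the product, the law of a record is
$$Q_\pi^{\otimes n}=\sum_{j=0}^n\Lambda_j(v^{\otimes j}).$$
Here the linear map $\Lambda_j$ sums over the $\binom nj$ choices of positions that carry the factor $\chi\,y\,v(x)$, and $\Lambda_j=0$ for $j>n$. Since $\|v\|_1\le2$,
$$\|\Lambda_j(v^{\otimes j})\|_1\le\binom nj(4\chi)^j\le\frac{(4m)^j}{j!}.\tag{6}$$
For signed measures on records, write $(A,A')_*=\sum AA'/Q_u^{\otimes n}$. A computation one coordinate at a time gives
$$\big(\Lambda_i(v^{\otimes i}),\Lambda_j(v'^{\otimes j})\big)_*=\mathbf 1[i=j]\binom nj\Big(\frac{\chi}{1-\chi}\,N\langle v,v'\rangle\Big)^j.\tag{7}$$

**Step 2: The population.** Split $\mathcal X$ into $N/\ell$ groups of $\ell$ images. A *random school* chooses one image uniformly from each group, independently, and takes $\pi$ uniform on the chosen images. Let $\mathcal R$ be its law.

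Draw $\pi_1,\dots,\pi_K$ independently from $\mathcal R$, write $v_k=\pi_k-u$, and put
$$\Delta_j=\frac1K\sum_kv_k^{\otimes j}-\mathbb E_{\mathcal R}\,v^{\otimes j}.$$
These tensors are symmetric and sum to zero along each coordinate. We have $|Nv_k|\le\ell$. So by Hoeffding's inequality, except with probability $2tN^te^{-m^2/2}\le0.001$,
$$N^j\|\Delta_j\|_\infty\le\ell^j\,m\,K^{-1/2}\qquad\text{for all }j\le t.$$
Call the draw *valid* in this case. For large $m$ we have $2\ell tD^2\le m^4$, and so
$$t\,(2tD^2)^j\,\ell^j\,m\,K^{-1/2}\le m^{6t}K^{-1/2}\le\rho.$$

For a valid draw, Lemma 1 thus supplies a signed measure $\Sigma$. Define
$$\Pi=\frac{1-\rho}K\sum_k\mathbf e_{\pi_k}+\big(\rho\Gamma-(1-\rho)\Sigma\big),\qquad\Pi_0=(1-\rho)\mathcal R+\rho\Gamma.$$
The bracketed measure is nonnegative and has mass $\rho$, so $\Pi$ is a population. The population $\Pi_0$ does not depend on the draw.

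Part 1 holds because $\pi_k\le\ell u$. The indicator of the support of $\pi_k$ has AUC at least $1-1/(2\ell)$ for school $k$. Since $\rho\le0.001$, part 2 follows.

**Step 3: A fixed query does not separate $\Pi$ from $\Pi_0$.** Let $P$ and $P_0$ be the laws of a record under the two populations. Let
$$H(v)=\sum_{j>t}\Lambda_j(v^{\otimes j}).$$
By Lemma 1, the terms of degree at most $t$ in $P-P_0$ cancel, and $\Sigma$ contributes nothing in degrees $t+1,\dots,D$. Hence
$$P-P_0=(1-\rho)\Big(\frac1K\sum_kH(v_k)-\mathbb E_{\mathcal R}H(v)\Big)+E,\tag{8}$$
where, by (6),
$$\|E\|_1\le\sum_{j>D}(4m)^j/j!\le e^{-m}\le\frac1{2W}.$$

For two independent random schools, $X=N\langle v,v'\rangle$ is an average of $N/\ell$ independent centered variables with values in $\{-1,\ell-1\}$. Hoeffding's inequality gives $\Pr[|X|>a]\le2\exp(-2a^2N/\ell^3)$. Therefore $\mathbb EX^{2j}\le j!\,(\ell^3/N)^j$ for $j\ge1$.

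Fix a query $\phi$. We have $\langle H,\phi\rangle=(H,\phi Q_u^{\otimes n})_*$, and $\phi Q_u^{\otimes n}$ has $*$-norm at most 1. By (2), (7) and Minkowski's inequality,
$$\begin{aligned}\mathbb E_{\mathcal R}\langle H(v),\phi\rangle^2&\le\big(\mathbb E\,(H(v),H(v'))_*^2\big)^{1/2}\le\sum_{j>t}\frac{(2m)^j}{j!}\big(\mathbb EX^{2j}\big)^{1/2}\\&\le\sum_{j>t}\Big(\frac{2m\,\ell^{3/2}}{\sqrt N}\Big)^j\le B^{-(t+1)/4}.\end{aligned}$$
The last step uses $m\le B^{1/6}$ and $N\ge B/2$, which make the ratio at most $\frac12B^{-1/4}$ for large $B$.

By Chebyshev's inequality, the first term of (8) contributes more than $1/(2W)$ to $|\langle P-P_0,\phi\rangle|$ with probability at most $4W^2B^{-(t+1)/4}$ over the draw.

**Step 4: The answers.** Answer a query by its expectation under $P_0$ whenever this is within $1/W$ of the truth. Answer exactly otherwise.

Fix the learner's coins, and consider the run in which all answers come from $P_0$. Its queries and its output rule $\mathcal A_0$ do not depend on the draw. By Step 3 and a union bound over these queries, the probability that the draw is valid and the actual run differs from this one is at most
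$$4W^3B^{-(t+1)/4}=4B^{-(t+1)/20}\le0.001.$$

**Step 5: A rule independent of the schools ranks poorly.** Let $\pi\sim\mathcal R$, and let $\hat s$ be the output of $\mathcal A_0$ on a record from $\pi$. By Proposition 1,
$$\mathrm{AUC}_\eta(\hat s)-\tfrac12=\frac{\langle v,\mathrm{rk}_{\hat s}\rangle}{1-\chi}.$$
For fixed $s$, the variable $\langle v,\mathrm{rk}_s\rangle$ is a centered average of $N/\ell$ independent variables in $[0,1]$. It is therefore sub-Gaussian with variance proxy $\sigma^2=\ell/(4N)$.

Relative entropy is at most the chi-square divergence, so the mutual information satisfies
$$I(\pi;\hat s)\le n\,\mathbb E\,\mathrm{KL}(Q_\pi\|Q_u)\le\frac{n\chi(\ell-1)}{1-\chi}\le2m\ell.$$
The Donsker–Varadhan inequality bounds the mean of such a variable, when $s$ depends on $\pi$, by $\sqrt{2\sigma^2I}$ (Xu and Raginsky 2017, Lemma 1). Thus
$$\mathbb E\,\mathrm{AUC}_\eta(\hat s)\le\tfrac12+2\ell\sqrt{m/N}\le0.501.$$

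Finally, average over the draw and the learner's coins. A member of a uniformly chosen school has law $\mathcal R$ and is independent of $\mathcal A_0$. The other users have mass $\rho$. Together with Step 4, this gives
$$\mathbb E\big[\mathbf 1[\text{valid}]\cdot\text{the learner's AUC on }\Pi\big]\le0.501+\rho+0.001\le0.503.$$
The draw is valid with probability at least $0.999$. So on some valid draw, the learner's expected AUC is at most $0.51$. ∎

**Remark 6.** The pool in this construction is small, so records repeat images. The theorem remains true if every image is replaced by the same number of copies. Queries are then averaged over the copy indices, and $\mathrm{rk}_s$ in Step 5 is averaged over the copies of each image.

## D Generalization Analysis

### Proof of Proposition 4

Let $\hat a(s)$ be $\frac12$ plus the average of $f_s$ over the user's tokens, and let $\hat a(s)=\frac12$ for an unusable record. For any fixed $s_1,\dots,s_K$, Proposition 1 and the sub-Gaussian maximal inequality give
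$$\mathbb E\max_k|\hat a(s_k)-\mathrm{AUC}_\eta(s_k)|\le\epsilon_1=O\big(\sqrt{\log K/m}\big).$$

The learner chooses the $K$-tuple that maximizes the training average of $\max_k\hat a(s_k)$. A new user takes the member of this tuple with the largest $\hat a$.

There are at most $N^{NK}$ tuples of weak orderings. By Hoeffding's inequality, the largest deviation of a training average from its mean has expectation
$$\epsilon_2=O\big(\sqrt{KN\log N/U}\big).$$
Comparing the chosen tuple with one attaining $\mathrm{OPT}_K$, the expected AUC is at least $\mathrm{OPT}_K-2\epsilon_1-2\epsilon_2$. ∎
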